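\documentclass[11pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Scaling Limits of a Hawkes Process with an Exogenous Markov Order Book: A Threshold at Hurst Index Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearly unstable Hawkes processes provide the standard microstructural foundation for the Heston and rough Heston models. We ask whether these limits survive when the intensity is multiplied by a function of the order book, modelled as an exogenous finite state Markov chain. Suppose that the kernel is regular, nonincreasing and $O(t^{-3/2})$, and that the order book factor is fixed and nonconstant, however weak. Then every continuous limit of the rescaled event counts is deterministic, whatever the level of self excitation, the deterministic baseline and the normalization. The exponent $3/2$ is sharp. For kernels decaying as $t^{-1-\alpha}$ with $\alpha<1/2$, and a fixed factor close enough to a constant, suitably tuned counts converge to the hyper-rough Heston model. For $1/2<\alpha<1$, and a factor whose amplitude is of order $T^{1/2-\alpha}$ at horizon $T$, the limit points under the same tuning solve a rough Heston equation with an additional multiplicative noise.
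\end{abstract}

\section{Introduction}

This paper studies what order book dependence in high frequency event arrivals implies for volatility at low frequency. Mucciante and Sancetta (2023) model the intensity of trades as the intensity of a Hawkes process times a function of the order book. Their out of sample tests show that both factors matter. Their theory assumes that the process is subcritical in every state of the book. They point to the distance from criticality as a measure of market fragility, but do not study the process near criticality.

Without the order book factor, the nearly critical regime is well understood. The rescaled number of events, which is the integrated variance of a price that moves by one tick per event, converges to the integrated variance of a stochastic volatility model. A light tailed kernel gives the Heston model (Jaisson and Rosenbaum, 2015). A kernel decaying as $t^{-1-\alpha}$ gives the rough Heston model, with Hurst index $H=\alpha-1/2$, if $1/2<\alpha<1$ (Jaisson and Rosenbaum, 2016). It gives the hyper-rough Heston model if $\alpha\le1/2$ (Jusselin and Rosenbaum, 2020). The book changes on a microscopic time scale, so one might expect it to average out and only alter the constants in these limits. We show that, for an exogenous Markov book, this expectation fails whenever $H\ge0$.

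To be specific, let $N$ count the events, and let $Z_t\in\{1,\dots,K\}$ be the state of the book. The intensity is
\begin{equation}
\lambda(t)=h(t)g(t),\qquad h(t)=c(t)+a\int_{(0,t)}\kappa(t-s)\,dN(s),\qquad g(t)=b(Z_{t-}).\label{EQ_model}
\end{equation}
Here $\kappa$ is a regular nonincreasing probability density, $a\ge0$ is the level of self excitation, $c\ge0$ is a deterministic locally bounded baseline, and $b$ is strictly positive. This is the specification $g(t)=X(t)'b$ of Mucciante and Sancetta (2023) when $X$ is the one-hot encoding of $Z$. Throughout, $Z$ is an exogenous irreducible Markov chain. We let $a$ and $c$ depend on the horizon $T$, choose constants $A_T>0$, and study
\[
\Lambda_T(t):=N(Tt)/A_T,\qquad t\in[0,1].
\]

Our main result concerns kernels that are $O(t^{-3/2})$. These include sums of exponentials and all power laws with $H\ge0$. If $b$ is fixed and nonconstant, no choice of $a$, $c$ and $A_T$ gives $\Lambda_T$ a limit that is both continuous and random. This excludes the Heston and rough Heston limits, and every other model with continuous random integrated variance. In contrast, if $H<0$, the hyper-rough Heston limit survives any fixed factor that is close enough to a constant. Finally, if $0<H<1/2$, the rough Heston limit is already modified when the amplitude of $b$ is of order $T^{-H}$.

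A simple comparison suggests the threshold. Near criticality, the branching ratio has to be tuned with precision $T^{-\alpha}$, while the time average of $g$ fluctuates by $T^{-1/2}$. When $\alpha>1/2$ the fluctuation is the larger of the two. However, this comparison does not exclude a different tuning or a different limit, and it is silent at $\alpha=1/2$. The proofs deal with these points.

\subsection{Further Remarks on the Literature}

Multiplicative state factors also appear in Wu et al. (2019) and Sfendourakis and Muni Toke (2021). The theory of scaling limits now covers convergence of the intensity (Horst et al., 2023), time varying baselines (Gnabeyeu et al., 2026), layered order flows (Muhle-Karbe et al., 2026) and rare marked shocks (Wang et al., 2026). To our knowledge, it does not cover a rapidly changing random factor that multiplies the fertility of all events at once. For branching processes with discrete generations, such a factor is known to produce heavy tailed progeny (Kesten et al., 1975) and, when it is weak, multiplicative noise in the diffusion limit (Kurtz, 1978).

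The closest mathematical work concerns disordered pinning models. The mean of a cluster of events given $Z$ is a pinning partition function, and our threshold corresponds to the Harris criterion for those models. Weak i.i.d. disorder does not shift the critical point if $\alpha<1/2$ (Alexander, 2008, Lacoin, 2010). It does if $\alpha>1/2$ (Alexander and Zygouras, 2009, Derrida et al., 2009), and for pure power laws with $\alpha=1/2$ (Giacomin et al., 2010, Berger and Lacoin, 2018). Poisat (2010, 2012) uses Perron--Frobenius theory for Markov and finite range disorder. Caravenna et al. (2016) construct the weak disorder continuum limit, which is the pinning counterpart of the case $\nu=0$ of Theorem \ref{T_cross}.

Our auxiliary Theorem \ref{T_cluster} is a critical point shift of this kind, for Markov disorder in continuous time. Its last step is the fractional moment criterion of Derrida et al. (2009). The martingale we use is the analogue of the one in Lacoin (2010), and the idea of gaining a logarithm from a quadratic statistic is due to Giacomin et al. (2010). We verify the criterion by a square function estimate, with no change of measure. The pinning results do not themselves identify or exclude scaling limits of the counting process.

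\subsection{Outline of the Paper}

Section \ref{S_model} gives the conditions and defines the critical level of self excitation. Section \ref{S_results} states the results, and Section \ref{S_conclusion} concludes. All theorems are proved in the Appendix.

\section{The Model\label{S_model}}

\subsection{Regularity Conditions}

Functions on $\{1,\dots,K\}$ are identified with vectors and multiplied pointwise. We write $\pi(\chi)=\sum_x\pi(x)\chi(x)$ and $\bar\kappa(t)=\int_t^\infty\kappa(s)ds$.

\begin{condition}\label{C_book}(Order Book) The process $Z$ is a stationary irreducible continuous time Markov chain with generator $Q$, semigroup $P_t$ and invariant law $\pi$. Conditional on the whole path of $Z$, the process $N$ starts from an empty history and has intensity (\ref{EQ_model}).\end{condition}

\begin{condition}\label{C_kernel}(Kernel) The function $\kappa$ is a continuously differentiable probability density on $[0,\infty)$, and $-C_0\kappa\le\kappa'\le0$ for some constant $C_0$.\end{condition}

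We call these the Regularity Conditions. Neither $Q$ nor $\kappa$ depends on $T$.

\subsection{Remarks on Regularity Conditions}

\paragraph{Condition \ref{C_book}.} This is a strictly exogenous case of the framework of Mucciante and Sancetta (2023). It is most natural for covariates derived from other instruments, which they include in their application. The chain need not be reversible, and $b$ may take the same value in several states. We do not treat a book that is moved by the events counted by $N$.

\paragraph{Condition \ref{C_kernel}.} Finite mixtures of exponential densities satisfy the condition. So do the power laws $\alpha\tau^\alpha(\tau+t)^{-1-\alpha}$, for any $\alpha,\tau>0$.

\subsection{The Critical Level of Self Excitation}

Given $Z$, the process has a cluster representation (Hawkes and Oakes, 1974). Immigrants arrive at rate $b(Z_t)c(t)$, and an event born at $s$ has children at rate $ab(Z_t)\kappa(t-s)$. The cluster of an event consists of the event and all its descendants. Define the matrix $\mathcal K$ by
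\[
\mathcal K\chi=\int_0^\infty\kappa(u)P_u(b\chi)\,du.
\]
Its entries are positive. Let $1/a_*$ be its Perron root. Let $v>0$ be the right eigenvector with $\pi(v)=1$, and let $\varpi$ be the left eigenvector, normalized to be a probability. Applying $\pi$ to $v=a_*\mathcal Kv$ gives $a_*\pi(bv)=1$.

By the Markov property, an event born in state $x$ has expected cluster size $\sum_{j\ge0}(a\mathcal K)^j1(x)$. This is finite if and only if $a<a_*$. Our convergence results use the usual nearly unstable scaling, centred at $a_*$.

\begin{condition}\label{C_scaling}(Nearly Unstable Scaling) For some $\alpha\in(0,1)$, $\bar\kappa(t)\sim t^{-\alpha}/\Gamma(1-\alpha)$. The factor is $b=1+\varepsilon\xi$, where $\xi$ is fixed, $\pi(\xi)=0$, $|\xi|\le1$ and $0<\varepsilon\le1/2$. For constants $\theta,\nu\ge0$ and a sequence $n_T$ such that $T^\alpha/n_T\to\nu^2$,
\[
a=a_*(1-\theta T^{-\alpha}),\qquad c=a_*n_T/T,\qquad A_T=n_TT^\alpha.
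\]
\end{condition}

The constant in the tail of $\kappa$ only fixes the unit of time. Note that $a_*$ depends on $\varepsilon$.

\section{Asymptotic Results\label{S_results}}

\subsection{Absence of Continuous Random Limits}

\begin{theorem}\label{T_main}Suppose that the Regularity Conditions hold, that $\kappa(t)=O(t^{-3/2})$, and that $b$ is fixed and nonconstant. Let $a=a_T$, $c=c_T(\cdot)$ and $A_T$ be arbitrary and deterministic. If, along a sequence $T\to\infty$, the finite dimensional distributions of $\Lambda_T$ converge to those of a process $\Lambda$ that is continuous on $[0,1]$, then $\Lambda$ is deterministic.\end{theorem}

To see the implication for prices, attach independent fair signs $s_i$ to the events. Suppose that $A_T\to\infty$ and that $A_T^{-1/2}\sum_{i\le N(Tt)}s_i$ converges in the Skorokhod topology to a continuous process. The limit is a local martingale, and the quadratic variations $\Lambda_T$ converge to its quadratic variation (Jacod and Shiryaev, 2003, IX.1.17 and VI.6.29). By Theorem \ref{T_main}, the limit is then a Gaussian martingale. It has no stochastic volatility.

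The reason is that the order book changes the law of the clusters. We write $\E_x$ for expectation given $Z_0=x$.

\begin{theorem}\label{T_cluster}Suppose that the Regularity Conditions hold, that $\kappa(t)=O(t^{-3/2})$, and that $b$ is nonconstant. Let $(T_i)$ be the birth times in the cluster of one event born at time zero. For every $p\in(0,1)$, there is an $a_0>a_*$ such that, for $a\le a_0$,
\[
\max_x\E_x\Big(\sum_i(1+T_i)^{1/4}\Big)^p<\infty.
\]
\end{theorem}

When $b$ is constant, a critical cluster has more than $n$ events with probability of order $n^{-1/2}$, and clusters can be infinite as soon as $a>a_*$. The classical limits are generated by the large clusters, which last for a time of order $T$. Theorem \ref{T_cluster} shows that, with an order book factor, such clusters are too rare to matter for all $a\le a_0$. For $a>a_0$, we show that a nonzero limit would need bursts of activity that appear as jumps. The strict inequality $a_0>a_*$ is what allows these two arguments to cover every tuning.

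\subsection{Survival of the Hyper-Rough Limit}

Let $\phi_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$.

\begin{theorem}\label{T_hyper}Suppose that the Regularity Conditions and Condition \ref{C_scaling} hold with $\alpha<1/2$ and $\nu>0$. There is an $\varepsilon_0>0$, depending only on $Q$, $\xi$ and $\kappa$, with the following property. For each fixed $\varepsilon\le\varepsilon_0$, $\Lambda_T$ converges weakly in $D[0,1]$ to the continuous nondecreasing solution, unique in law, of
\begin{equation}
\Lambda(t)=\int_0^t\phi_\alpha(t-s)\big[s-\theta\varpi(v)\Lambda(s)+M_\infty(s)\big]ds.\label{EQ_hyper}
\end{equation}
Here $M_\infty$ is a continuous local martingale started at zero with $\langle M_\infty\rangle=\nu^2\sigma^2\Lambda$, and $\sigma^2\in(0,\infty)$ is given in (\ref{EQ_sigma}).\end{theorem}

This is the integrated variance of the hyper-rough Heston model. It is random: if $\Lambda$ were deterministic, so would be $M_\infty$, which forces $\Lambda=0$ and contradicts (\ref{EQ_hyper}). Combining Theorems \ref{T_main} and \ref{T_hyper} gives the threshold. \emph{For a kernel as in Conditions \ref{C_kernel} and \ref{C_scaling}, and a fixed, nonconstant and sufficiently weak exogenous Markov factor, some tuning gives a continuous random limit if and only if $\alpha<1/2$.}

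Empirical estimates lie close to the threshold. Hardiman et al. (2013) report $\alpha\simeq0.45$ at long lags, while $H\simeq0.1$ (Gatheral et al., 2018) corresponds to $\alpha\simeq0.6$.

\subsection{Rough Limits Under Vanishing Order Book Dependence}

\begin{theorem}\label{T_cross}Suppose that the Regularity Conditions and Condition \ref{C_scaling} hold with $\alpha>1/2$ and $\varepsilon=\varepsilon_T$, where $\varepsilon_TT^{\alpha-1/2}\to\hat\varepsilon<\infty$. Let $\varsigma^2=2\hat\varepsilon^2\int_0^\infty{\rm Cov}(\xi(Z_0),\xi(Z_u))du$.
\begin{enumerate}
\item The sequence $\Lambda_T$ is tight in $D[0,1]$. Every limit point has the form $\int_0^tV(s)ds$, where $V\ge0$, $\E\int_0^1V^2<\infty$ and, for a Brownian motion $W$ and almost every $t$,
\begin{equation}
V(t)=\int_0^t\phi_\alpha(t-s)\Big[(1-\theta V(s))ds+\sqrt{\nu^2V(s)+\varsigma^2V(s)^2}\,dW(s)\Big].\label{EQ_cross}
\end{equation}
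\item If $\nu=0$ or $\varsigma=0$, the whole sequence converges weakly.
\end{enumerate}
\end{theorem}

For $\varsigma=0$, we recover the rough Heston model. For $\nu=0$, which includes a baseline of order one, we obtain a rough version of the GARCH diffusion of Nelson (1990). In that case, all the macroscopic randomness of volatility comes from the order book. We do not prove uniqueness for (\ref{EQ_cross}) when $\nu$ and $\varsigma$ are both positive.

\section{Conclusion\label{S_conclusion}}

An exogenous Markov order book factor need not average out in a nearly critical Hawkes process. For the kernels that give the Heston and rough Heston models, any fixed nonconstant factor removes all continuous random limits of the event counts. For negative Hurst index, a weak factor only changes the constants. We have not treated strong factors when $H<0$, vanishing amplitudes larger than $T^{-H}$ when $H\ge0$, or feedback from the events to the book.

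\newpage
\part*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}

\section{Proofs}

The symbols $\lesssim$ and $\asymp$ denote one sided and two sided bounds up to constants, and $\osc(\chi)=\max\chi-\min\chi$. For a measure $\zeta$, we write $\psi*\zeta(t)=\int_{[0,t]}\psi(t-s)\zeta(ds)$. Condition \ref{C_kernel} gives $\kappa(t+u)\ge e^{-C_0u}\kappa(t)$ and $\kappa\le C_0\bar\kappa$.

The filtration $(\mathcal F_t)$ records $Z$, the events and their parents. The chain $Z$ is Markov in this filtration and has no jumps in common with $N$. On bounded intervals, $N$ is dominated by a linear birth process with immigration, so it has moments of all orders.

We use the following consequences of Lenglart's inequality, for square integrable martingales $L$ started at zero. First, $\E\sup|L|^p\lesssim\E\langle L\rangle_\infty^{p/2}$ for $0<p<2$. Second, a sequence of such martingales tends to zero in probability if $\langle L\rangle$ does, or if $[L]$ does and the jumps are bounded by constants tending to zero.

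We begin with an identity that is used in all the proofs. We then prove Theorem \ref{T_cluster}, followed by Theorems \ref{T_main}, \ref{T_hyper} and \ref{T_cross}.

\subsection{A Martingale Identity}

For $\chi\in\mathbb R^K$, define
\[
w^\chi(t,\cdot)=a_*\int_0^\infty\kappa(t+u)P_u(b\chi)du,\qquad\Delta^\chi_{xy}(t)=w^\chi(t,y)-w^\chi(t,x).
\]
For a random measure $\zeta$ on $[0,\infty)$, define
\[
f=\kappa*\zeta,\qquad G=\bar\kappa*\zeta,\qquad Y^\chi(t)=\int_{[0,t]}w^\chi(t-s,Z_t)\zeta(ds).
\]
Then $dG=\zeta-f\,dt$. When $\chi=v$ we write $w$, $\Delta_{xy}$ and $Y$, and we set $D=Y-G$.

We use three choices of $\zeta$. The first two are $dN$ and $\E[dN|Z]$. The third, which we call the \emph{mean cluster}, is the conditional mean, given $Z$, of the cluster of one event born at time zero. It satisfies $\zeta=\delta_0+z(t)dt$ with $z(t)=ab(Z_t)f(t)$.

\begin{lemma}\label{L_identity}For each of the three choices of $\zeta$,
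\begin{equation}
Y^\chi(t)=\int_{[0,t]}a_*\mathcal K\chi(Z_s)\zeta(ds)-a_*\int_0^t(b\chi)(Z_s)f(s)ds+J^\chi(t),\label{EQ_id}
\end{equation}
where $J^\chi$ is a martingale that jumps by $\Delta^\chi_{xy}*\zeta$ when $Z$ moves from $x$ to $y$, and
\begin{equation}
\langle J^\chi\rangle_t=\int_0^t\sum_yQ(Z_s,y)\big(\Delta^\chi_{Z_sy}*\zeta(s)\big)^2ds.\label{EQ_bracket}
\end{equation}
Moreover, for fixed $\chi$,
\begin{equation}
|\Delta^\chi_{xy}|\lesssim\osc(b\chi)\kappa,\qquad|D|\lesssim\osc(bv)f,\qquad|Y^\chi|\lesssim G\asymp Y.\label{EQ_bounds}
\end{equation}
\end{lemma}

\begin{proof}We have $w^\chi(0,\cdot)=a_*\mathcal K\chi$ and
\begin{equation}
\partial_tw^\chi+Qw^\chi=a_*\int_0^\infty\partial_u\big[\kappa(t+u)P_u(b\chi)\big]du=-a_*\kappa(t)b\chi.\label{EQ_pde}
\end{equation}
Differentiate $Y^\chi$ between the jumps of $Z$, and compensate those jumps. This gives (\ref{EQ_id}) and (\ref{EQ_bracket}). The quantity $|P_u(b\chi)-\pi(b\chi)|$ is at most $\osc(b\chi)$ times an exponentially decaying function of $u$. Since $\kappa$ is nonincreasing,
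\[
|w^\chi(t,x)-a_*\pi(b\chi)\bar\kappa(t)|\lesssim\osc(b\chi)\kappa(t).
\]
This gives the first two bounds in (\ref{EQ_bounds}), because $a_*\pi(bv)=1$. The last follows from the definition of $w^\chi$ and the positivity of $bv$.\end{proof}

Take $\zeta=dN$ and let $M^\chi(t)=\int_0^t\chi(Z_{s-})(dN(s)-\lambda(s)ds)$. Substituting (\ref{EQ_model}) into (\ref{EQ_id}) gives, for $a>0$,
\begin{equation}
Y^\chi(t)=\int_0^t\Big(a_*\mathcal K\chi-\frac{a_*}a\chi\Big)(Z)dN+\frac{a_*}a\Big[M^\chi(t)+\int_0^tc\,(b\chi)(Z)ds\Big]+J^\chi(t),\label{EQ_idN}
\end{equation}
and also
\begin{equation}
Y(t)=\int_0^t(bv)(Z)\big[c-(a_*-a)f\big]ds+M(t),\qquad M:=M^v+J^v.\label{EQ_idY}
\end{equation}
For $\zeta=\E[dN|Z]$, (\ref{EQ_idY}) holds with $M=J^v$. For the mean cluster at $a=a_*$, (\ref{EQ_id}) shows that $Y=v(Z_0)+J^v$ is a positive martingale.

\subsection{Proof of Theorem \ref{T_cluster}}

In this section, $\zeta$ is the mean cluster, $S_t=\zeta([0,t])$, and the initial state is arbitrary. Integer times are written as subscripts. In the next two lemmas, $a=a_*$ and $\E^k$ is expectation given $\mathcal F_k$. Since $f'=\kappa'*\zeta+\kappa(0)z$, we have $|f'|\lesssim f$. Hence,
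\begin{equation}
z(t)\asymp f(t)\asymp f_k,\qquad t\in[k,k+1].\label{EQ_harnack}
\end{equation}

\begin{lemma}\label{L_square}Let $\eta_k=(Y_{k+1}-Y_k)/f_k$ and $R_n=(\sum_{k\ge n}f_k^2)^{1/2}$. Then $\E^k\eta_k=0$, $|\eta_k|\lesssim1$ and $\E^k\eta_k^2\gtrsim1$. For each $q\in(0,1)$, $\E^nR_n^q\lesssim Y_n^q$.\end{lemma}

\begin{proof}The first claim is the martingale property. The second follows from $Y=G+D$, $G'=z-f$, (\ref{EQ_bounds}) and (\ref{EQ_harnack}).

For the third, condition on $\mathcal F_k$ and let $Z_k=x$. Let $x^+$ and $x^-$ maximize and minimize $b$. Let $z^\pm$ solve the equation for $z$ on $[k,k+1]$, with the same past and with $b(Z_t)$ replaced by $b(x^\pm)$. By monotonicity,
\[
z^+-z^-\ge a_*\big(b(x^+)-b(x^-)\big)e^{-C_0}f_k.
\]
Let $\Omega^\pm$ be the event that $Z_{k+1}=x$ and that, during $[k,k+1]$, $Z$ spends time at most $\delta$ outside $x^\pm$. By irreducibility, both events have conditional probability bounded below by a positive constant that depends only on $Q$ and $\delta$. On $\Omega^\pm$, Gronwall's inequality gives $\int_k^{k+1}|z-z^\pm|\lesssim\delta f_k$. On both events, $Y_{k+1}$ is the same $\mathcal F_k$-measurable term plus $\int_k^{k+1}w(k+1-s,x)z(s)ds$, and $w\asymp1$ on $[0,1]$. For a small fixed $\delta$, the values of $\eta_k$ on $\Omega^+$ and $\Omega^-$ are therefore separated by a positive constant. This proves the third claim.

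For the last claim, take $y\ge Y_n$ and let $\tau$ be the first integer $k\ge n$ such that $Y_k>y$. The conditional probability of $\{\tau<\infty\}$ is at most $Y_n/y$. Since $f_k\lesssim Y_k$, we have $Y_{k\wedge\tau}\lesssim y$ for $k\ge n$. Hence,
\[
\E^n\sum_{n\le k<\tau}f_k^2\lesssim\sup_{k\ge n}\E^nY_{k\wedge\tau}^2\lesssim yY_n.
\]
Markov's inequality gives $\Pr(R_n>y|\mathcal F_n)\lesssim Y_n/y$. Integrating this bound concludes the proof.\end{proof}

Lemma \ref{L_square} and the Cauchy--Schwarz inequality bound $S_{2n}-S_n$ by $\sqrt n\,Y_n$ in $L_p$. The next lemma gains a logarithm, which allows us to include kernels of exact order $t^{-3/2}$.

\begin{lemma}\label{L_log}For $p\in(0,1)$ and large $n$, $\E(S_{2n}-S_n)^p\lesssim(n/\ln n)^{p/2}\E Y_n^p$.\end{lemma}

\begin{proof}Let $m=\lfloor n^{1/4}\rfloor$, $I=\{n+m+1,\dots,2n\}$, and $\beta_j=(j\sum_{i\le m}1/i)^{-1}$ for $1\le j\le m$. Set $\beta_j=0$ for other $j$. We bound
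\[
F:=\sum_{l\in I}\eta_l\sum_{j=1}^m\beta_j(Y_{l+j}-Y_{l-j})
\]
from below and from above.

For the lower bound, write $Y_{l+j}-Y_{l-j}=\sum_{k=l-j}^{l+j-1}f_k\eta_k$, and note that $k>n$. The $\beta_j$ sum to one, so the terms with $k=l$ add up to $\sum_If_l\eta_l^2$. Each remaining product $f_k\eta_k\eta_l$ has $|k-l|\le m$ and a coefficient in $[0,1]$. Group these products according to $i=\max\{k,l\}$. The coefficient of $\eta_i$ is $\mathcal F_i$-measurable and is at most a constant times $mf_i+\sum_{n\vee(i-m)\le k<i}f_k$ in absolute value. Centring $\eta_l^2$ as well, we obtain
\[
F=\sum_{l\in I}f_l\,\E^l\eta_l^2+L,
\]
where $L$ is the terminal value of a martingale started at time $n$, with $\langle L\rangle\lesssim m^2R_n^2$. We also have $\sum_{k=n}^{n+m}f_k\le\sqrt{m+1}R_n$. By (\ref{EQ_harnack}), Lemma \ref{L_square} and Lenglart's inequality,
\begin{equation}
\E^n(S_{2n}-S_n)^p\lesssim\E^n|F|^p+m^pY_n^p.\label{EQ_lower}
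\end{equation}

For the upper bound, set $\kappa=\bar\kappa=0$ on the negative half line, and define
\[
\Psi(t)=\sum_j\beta_j\big[\bar\kappa(t+j)-\bar\kappa(t-j)\big].
\]
Using $Y=G+D$, we have $F=\int U(s)\zeta(ds)+\sum_{k>n}u_kD_k$, where
\[
U(s)=\sum_{l\in I}\eta_l\Psi(l-s),\qquad u_k=\sum_{l\in I}\eta_l\,{\rm sign}(k-l)\beta_{|k-l|}.
\]
For $s\le n$, we have $|U(s)|\lesssim m\sum_{l\in I}\kappa(l-m-s)\le m\bar\kappa(n-s)$. On $(n,\infty)$, we use the Cauchy--Schwarz inequality, (\ref{EQ_bounds}) and (\ref{EQ_harnack}). This gives
\begin{equation}
|F|\lesssim mY_n+R_n\|(U,u)\|,\label{EQ_upper}
\end{equation}
where the norm is that of $L_2(\mathbb R)\oplus\ell_2(\mathbb Z)$.

Now $\Psi=\sum_j\beta_j1_{[-j,j)}*(\delta_0-\kappa)$. At frequency $\omega$, the Fourier transform of $\delta_0-\kappa$ has modulus at most
\[
\int\min\{2,|\omega|t\}\kappa(t)dt\lesssim\min\{1,|\omega|^{1/2}\}.
\]
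That of $1_{[-j,j)}$ is $2\sin(j\omega)/\omega$, and it is classical that $|\sum_{j\le m}\sin(j\omega)/j|\lesssim\min\{1,m|\omega|\}$. By Plancherel's theorem,
\[
\int\Psi^2\lesssim\frac1{(\ln m)^2}\int_0^\infty\min\{1,m^2\omega^2\}\min\{\omega^{-1},\omega^{-2}\}d\omega\lesssim\frac1{\ln n}.
\]
Also, $\sum_j\beta_j^2\lesssim(\ln n)^{-2}$. Thus $(U,u)$ is a sum of at most $n$ martingale differences in a Hilbert space, each with norm $O((\ln n)^{-1/2})$. By Burkholder's inequality, $\E^n\|(U,u)\|^r\lesssim(n/\ln n)^{r/2}$ for every $r\ge2$. Apply H\"older's inequality to (\ref{EQ_upper}), using Lemma \ref{L_square} with some $q\in(p,1)$. We get $\E^n|F|^p\lesssim(n/\ln n)^{p/2}Y_n^p$, and the lemma follows from (\ref{EQ_lower}).\end{proof}

We can now prove the theorem. It is enough to consider $p\in(4/5,1)$. At $a=a_*$, the sequence $\E Y_k^p$ is nonincreasing, and $\sum_{k\le n}Y_k\lesssim\sqrt nS_n$ because $\bar\kappa(t)\lesssim(1+t)^{-1/2}$. By concavity,
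\[
\E Y_n^p\le\E\Big(\frac1n\sum_{k=1}^nY_k\Big)^p\lesssim n^{-p/2}\E S_n^p.
\]
Lemma \ref{L_log} then gives $\E S_{2n}^p\le(1+C(\ln n)^{-p/2})\E S_n^p$. Iterating along powers of two, we deduce that, at $a=a_*$,
\begin{equation}
\E S_n^p\le n^{o(1)},\qquad\E Y_n^p\le n^{-p/2+o(1)}.\label{EQ_decay}
\end{equation}

Next, let $a\le2a_*$, and let $\zeta^{(t)}$ be the mean cluster of an event born at $t$. If $t\in[k,k+1]$ and $s\ge t$, then $\kappa(s-t)\le e^{C_0}\kappa(s-k)$. Applying this to the first generation gives
\begin{equation}
\zeta^{(t)}\le\delta_t+e^{C_0}1_{(t,\infty)}\zeta^{(k)}.\label{EQ_shift}
\end{equation}
For $t\ge n$, let $f^{[n]}(t)=\int_{[0,n]}\kappa(t-s)\zeta(ds)$. Split each line of descent at its first member born after $n$. This shows that the restriction of $\zeta$ to $(n,\infty)$ is $\int_n^\infty ab(Z_t)f^{[n]}(t)\zeta^{(t)}dt$. Define
\[
\mu(r)=\max_x\E_x\Big(\int_{[0,r]}(1+s)^{1/4}\zeta(ds)\Big)^p,\qquad\Theta_n(a)=\max_x\E_x\sum_{k\ge n}\big(k^{1/4}f^{[n]}(k)\big)^p.
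\]
Note that $\mu(r)<\infty$ for finite $r$. Use (\ref{EQ_shift}), the inequality $1+s\le(1+t)(1+s-t)$, the subadditivity of $y\mapsto y^p$, and the Markov property at each time $k$. We obtain
\begin{equation}
\mu(r)\le\mu(n)+C_1\Theta_n(a)\mu(r),\label{EQ_criterion}
\end{equation}
where $C_1$ does not depend on $n$, $r$ or $a\le2a_*$.

We have $\sum_{k\ge n}f^{[n]}(k)\lesssim Y_n$, and $f^{[n]}(k)\lesssim k^{-3/2}S_n$ for $k\ge2n$. Using concavity for the terms with $k<2n$, and then (\ref{EQ_decay}),
\[
\Theta_n(a_*)\lesssim\max_x\big(n^{1-3p/4}\E_xY_n^p+n^{1-5p/4}\E_xS_n^p\big)\le n^{1-5p/4+o(1)}\to0.
\]
Fix $n$ such that $C_1\Theta_n(a_*)<1/2$. For this $n$, $S_n$ is bounded by a constant, so $\Theta_n$ is continuous in $a$ by dominated convergence. It is also nondecreasing. Hence, there is an $a_0>a_*$ such that $C_1\Theta_n(a)\le1/2$ for $a\le a_0$. Then (\ref{EQ_criterion}) gives
\begin{equation}
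\sup_{a\le a_0}\mu(\infty)<\infty.\label{EQ_mu}
\end{equation}
The theorem follows from Jensen's inequality, conditional on $Z$.

\subsection{Proof of Theorem \ref{T_main}}

Let $a_0>a_*$ be such that (\ref{EQ_mu}) holds with $p=9/10$. We may pass to subsequences freely. Hence, we can assume that $a_T\le a_0$ for all $T$, or that $a_T>a_0$ for all $T$.

\paragraph{The case $a_T\le a_0$.}

Let $\bar c_T=\int_0^Tc_T$ and $c_{T,k}=\int_k^{(k+1)\wedge T}c_T$. Call an event late if it is born more than $\sqrt T$ after its immigrant ancestor. Let $N^{\rm late}$ be the number of late events in $[0,T]$. By (\ref{EQ_shift}),
\[
\E[N^{\rm late}|Z]\lesssim T^{-1/8}\sum_{0\le k<T}c_{T,k}\int(1+s-k)^{1/4}\zeta^{(k)}(ds).
\]
Jensen's inequality, subadditivity and (\ref{EQ_mu}) give
\[
\E(N^{\rm late})^p\lesssim T^{-p/8}\sum_kc_{T,k}^p\lesssim T^{1-9p/8}\bar c_T^{\,p}=T^{-1/80}\bar c_T^{\,p}.
\]
If $\bar c_T$ is bounded, then $N^{\rm late}=0$ with probability tending to one. Otherwise, we can assume that $\bar c_T\to\infty$. Since $N(T)$ stochastically dominates a Poisson variable with mean $\bar c_T\min b$, tightness of $\Lambda_T(1)$ implies that $\bar c_T=O(A_T)$. In both cases, $N^{\rm late}=o_P(A_T)$.

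Fix finitely many disjoint closed intervals $[s_j,t_j]\subset(0,1]$. The events in $(Ts_j,Tt_j]$ that are not late belong to the clusters of immigrants in $I_j=(Ts_j-\sqrt T,Tt_j]$. For large $T$, the intervals $I_j$ are separated by gaps of order $T$. Given $Z$, the numbers of these events are therefore independent. The conditional law of the $j^{th}$ number depends only on the restriction of $Z$ to $I_j$. By the Markov property and the convergence of $P_t$ to equilibrium, the joint characteristic function factorizes in the limit. Hence, the increments $\Lambda(t_j)-\Lambda(s_j)$ are independent.

By continuity, $\Lambda$ has independent increments. A continuous process with independent increments, started at zero, is Gaussian. Since $\Lambda\ge0$, it is deterministic.

\paragraph{The case $a_T>a_0$.}

We show that $\Lambda=0$. The processes $\Lambda_T$ are nondecreasing and $\Lambda$ is continuous, so
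\[
\omega_T:=\sup_{t\le T}N\big((t-\sqrt T,t]\big)=o_P(A_T).
\]
If $A_T$ is bounded, this implies that $N(T)=0$ with probability tending to one. Hence, suppose that $A_T\to\infty$. Take $\chi=v$ in (\ref{EQ_idN}) and drop the nonnegative baseline term. This gives
\begin{equation}
(1-a_*/a_0)(\min v)N(T)\le Y(T)+|M^v(T)|+|J^v(T)|.\label{EQ_burst}
\end{equation}
By (\ref{EQ_bounds}), $Y(T)\lesssim\omega_T+\bar\kappa(\sqrt T)N(T)=o_P(A_T)$. The martingale $M^v$ has bounded jumps, and $[M^v]_T\lesssim N(T)=o_P(A_T^2)$. Finally, $\sup_{t\le T}f(t)\lesssim\omega_T$ and $\int_0^Tf\le N(T)$, so that
\[
\langle J^v\rangle_T\lesssim\int_0^Tf^2\lesssim\omega_TN(T)=o_P(A_T^2).
\]
By Lenglart's inequality, the right hand side of (\ref{EQ_burst}) is $o_P(A_T)$. Hence, $\Lambda(1)=0$.

\subsection{Proof of Theorem \ref{T_hyper}}

The first two lemmas also apply to Theorem \ref{T_cross}. Unless stated otherwise, $\zeta=dN$. The estimates remain valid if $[0,T]$ is replaced by a fixed multiple of it. The Perron root is simple, so $a_*$ and $v$ are smooth in $\varepsilon\in[0,1/2]$, and they equal one at $\varepsilon=0$. Hence, the constants in (\ref{EQ_bounds}) are uniform in $\varepsilon$, and $\osc(bv)\lesssim\varepsilon$. Condition \ref{C_scaling} also gives $A_T\lesssim n_T^2$ and $n_T=o(A_T)$.

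Let $\rho=\sum_{j\ge1}\kappa^{*j}$. Its Laplace transform is $\hat\rho=\hat\kappa/(1-\hat\kappa)$, and
\begin{equation}
|\hat\rho(s)|\lesssim\min\{|s|^{-\alpha},|s|^{-1}\},\qquad{\rm Re}\,s>0.\label{EQ_resolvent}
\end{equation}
To see this, note that $\kappa(t)\sim\alpha t^{-1-\alpha}/\Gamma(1-\alpha)$ by the monotone density theorem. Rescaling $\int(1-e^{-st})\kappa(t)dt$ and using dominated convergence, we get $1-\hat\kappa(s)\sim s^\alpha$ as $s\to0$ in the closed right half plane. Elsewhere in that half plane, $\hat\kappa(s)\ne1$ and $|s\hat\kappa(s)|\le2\kappa(0)$. Finally, since $dG=\zeta-(\kappa*\zeta)dt$,
\begin{equation}
f=\rho*dG=\rho*dY-\rho*dD.\label{EQ_f}
\end{equation}

\begin{lemma}\label{L_moments}Under the conditions of Theorem \ref{T_hyper} with $\varepsilon_0$ small enough, or those of Theorem \ref{T_cross}, the following hold for large $T$.
\begin{enumerate}
\item $\sup_{t\le T}\E Y(t)\lesssim n_T$ and $\E N(T)\lesssim A_T$.
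\item $\E\int_0^Tf^2\lesssim A_T$ if $\alpha<1/2$, and $\E\int_0^Tf^2\lesssim A_T^2/T$ if $\alpha>1/2$.
\item $\E\langle M\rangle_T\lesssim n_T^2$, and $\Lambda_T$ is $C$-tight, i.e. tight with continuous limit points.
\item If $\alpha<1/2$, then $\E\int_0^T(\E[f|Z])^2=o(A_T)$, and the mean cluster at $a=a_*$ satisfies $\E_x\int_0^\infty f^2<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}Point 1 follows from (\ref{EQ_idY}), $a\le a_*$ and $N(T)\le G(T)/\bar\kappa(T)$.

For Point 2, take $1\le B\le T$ and let $\|\psi\|^2=\int_0^Te^{-2Bt/T}\psi(t)^2dt$. By Plancherel's theorem and (\ref{EQ_resolvent}),
\[
\|\rho*dD\|\lesssim\|D\|\lesssim\varepsilon\|f\|,\qquad\|\rho*\psi\|\lesssim(T/B)^\alpha\|\psi\|,\qquad\|\rho\|^2\lesssim(T/B)^{\max\{2\alpha-1,0\}}.
\]
Since $d\langle M\rangle\lesssim(\lambda+\varepsilon^2f^2)dt$, the martingale isometry gives
\[
\E\|\rho*dM\|^2\lesssim\|\rho\|^2\big(A_T+\varepsilon^2\E\|f\|^2\big).
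\]
Inserting (\ref{EQ_idY}) in (\ref{EQ_f}), we obtain
\begin{equation}
\E\|f\|^2\lesssim\big(\varepsilon^2+\theta^2B^{-2\alpha}+\varepsilon^2\|\rho\|^2\big)\E\|f\|^2+A_T^2/T+\|\rho\|^2A_T.\label{EQ_energy}
\end{equation}
The implicit constant depends only on $Q$, $\xi$ and $\kappa$. If $\alpha<1/2$, we absorb the first term on the right by taking $\varepsilon_0$ small and $B$ large. In this case, $A_T\asymp T^{2\alpha}=o(T)$. If $\alpha>1/2$, then $\varepsilon\to0$ and $\varepsilon^2\|\rho\|^2\lesssim B^{1-2\alpha}$, so a large fixed $B$ suffices. In this case, $\|\rho\|^2\lesssim A_T/T$. This proves Point 2.

The bound on $\E\langle M\rangle_T$ follows from Points 1 and 2. By (\ref{EQ_idY}) and Doob's inequality, $\sup_{t\le T}Y(t)=O_P(n_T)$. For fixed $\delta>0$ and large $T$,
\[
N\big((t-\delta T,t]\big)\le G(t)/\bar\kappa(\delta T)\lesssim\delta^\alpha T^\alpha\sup_{s\le T}Y(s),\qquad t\le T.
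\]
This proves Point 3.

For Point 4, repeat the proof of (\ref{EQ_energy}) for the other two choices of $\zeta$. For $\E[dN|Z]$, the martingale $M^v$ is absent, and so is the last term in (\ref{EQ_energy}). For the mean cluster, $dY=v(x)\delta_0+dJ^v$. The term in $\theta$ is then absent, and the last two terms are replaced by $\|\rho\|^2\lesssim1$. Take $B=1$ and let $T\to\infty$.\end{proof}

Let $M_T(t)=M(Tt)/n_T$.

\begin{lemma}\label{L_limit}Under the conditions of Lemma \ref{L_moments}, suppose that, along a subsequence,
\begin{enumerate}
\item $(\Lambda_T,\langle M_T\rangle)$ converges weakly to a continuous process $(\Lambda,\Xi)$;
\item $\varepsilon\sup_{t\le T}f(t)=o_P(n_T)$;
\item $a_*A_T^{-1}\int_0^{Tt}(bv)(Z)f\,ds=\vartheta\Lambda_T(t)+o_P(1)$ for each $t$, where $\vartheta$ is a constant.
\end{enumerate}
Then $\Lambda(t)=\int_0^t\phi_\alpha(t-s)[s-\theta\vartheta\Lambda(s)+M_\infty(s)]ds$, where $M_\infty$ is a continuous local martingale with bracket $\Xi$, in a filtration to which $\Lambda$ is adapted.\end{lemma}

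\begin{proof}The jumps of $M$ are at most a constant times $1+\varepsilon f(t-)$. Choose $\delta_T\to0$ slowly, and stop $M$ when $\varepsilon f$ first exceeds $\delta_Tn_T$. This changes nothing with probability tending to one, and the jumps of $M_T$ are then bounded by constants tending to zero. Since $\langle M_T\rangle$ is $C$-tight, so is $M_T$. Along a further subsequence, $(\Lambda_T,\langle M_T\rangle,M_T)$ converges to $(\Lambda,\Xi,M_\infty)$. Both $M_\infty$ and $M_\infty^2-\Xi$ are local martingales in the filtration generated by this triple (Jacod and Shiryaev, 2003, VI.4.13 and IX.1.17, after localization).

Evaluate (\ref{EQ_idY}) at $Ts$, divide by $n_T$, and integrate over $s\in[0,t]$. The contribution of $D$ is at most a constant times $N(T)/(Tn_T)=o_P(1)$. That of $G$ is $\int_0^tT^\alpha\bar\kappa(T(t-s))\Lambda_T(s)ds$. The ergodic theorem for $Z$ and $a_*\pi(bv)=1$ identify the baseline term. The convergence in Point 3 is uniform, by monotonicity and $C$-tightness. In the limit,
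\[
\int_0^t\phi_{1-\alpha}(t-s)\Lambda(s)ds=\int_0^t\big[s-\theta\vartheta\Lambda(s)+M_\infty(s)\big]ds.
\]
Convolve with $\phi_\alpha$, use $\phi_\alpha*\phi_{1-\alpha}=1$, and differentiate.\end{proof}

For the rest of this section, $\alpha<1/2$ and $\varepsilon\le\varepsilon_0$ is fixed. Let $\zeta_*$ be the mean cluster at $a=a_*$, and let $Y_*$ be the corresponding martingale. By Point 4 of Lemma \ref{L_moments}, $Y_*$ is bounded in $L_2$. Define
\begin{equation}
\sigma^2=\sum_x\varpi(x)\,\E_xY_*(\infty)^2.\label{EQ_sigma}
\end{equation}

\begin{lemma}\label{L_lln}Fix $t>0$.
\begin{enumerate}
\item For any $\chi\in\mathbb R^K$, $\int_0^{Tt}\chi(Z)dN=\varpi(\chi)N(Tt)+o_P(A_T)$.
\item Fix a state $y$ and a function $\psi$ with $|\psi|\le\kappa$. Let $q(x)=\E_x\int_0^\infty1_{\{Z_s=y\}}(\psi*\zeta_*)^2ds$. Then
\[
\int_0^{Tt}1_{\{Z_s=y\}}(\psi*dN)^2ds=\varpi(q)N(Tt)+o_P(A_T).
\]
\end{enumerate}
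\end{lemma}

\begin{proof}By Lemma \ref{L_moments}, the terms $Y^\chi$, $M^\chi$, $J^\chi$ and the baseline term in (\ref{EQ_idN}) are $O_P(n_T)$ at time $Tt$. So is $(1-a_*/a)N(Tt)$. Hence, $\int_0^{Tt}(\chi-a_*\mathcal K\chi)(Z)dN=o_P(A_T)$ for every $\chi$. The vectors $\chi-a_*\mathcal K\chi$ are exactly those with zero mean under $\varpi$. This proves Point 1.

For Point 2, expand the square as a sum over ordered pairs of events. Given $Z$, the clusters of the immigrants form a Poisson process. By Mecke's formula, pairs from different such clusters contribute at most $\E\int_0^{Tt}(\E[f|Z])^2=o(A_T)$ in $L_1$.

Every other pair has a most recent common ancestor, where an event counts as its own ancestor. Let $T_i$ be the birth time of event $i$. Let $q_i(u)$ be the contribution, to the integral over $[0,u]$, of the pairs whose most recent common ancestor is $i$. Define $\bar q_i(u)$ in the same way, with $\kappa$ in place of $\psi$ and no indicator. Given $\mathcal F_{T_i}$, the future of $Z$ and the cluster of $i$ are distributed as for an event born at time zero in state $Z_{T_i}$.

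Consider such an event, labelled $0$, when $a=a_*$. The pairs in question either involve event $0$ itself, or lie in the clusters of two different children. Mecke's formula, conditional on $Z$, shows that their sum has conditional mean $(\psi*\zeta_*)^2$. Hence, $\E_xq_0(\infty)=q(x)$, and $\E_x\bar q_0(\infty)<\infty$ by Lemma \ref{L_moments}. A cluster with $a\le a_*$ is obtained from a critical one by deleting each child, with its descendants, independently with probability $1-a/a_*$.

Let $q_i^r$ be $q_i(T_i+r)$ truncated to $[-r,r]$. For $u\ge T_i+r$,
\[
|q_i(u)-q_i^r|\le\bar q_i(\infty)-\bar q_i(T_i+r)+\bar q_i(\infty)1_{\{\bar q_i(\infty)>r\}}.
\]
By the coupling, the conditional mean of the right hand side is at most $\delta(r)$, where $\delta(r)$ does not depend on $T$ and tends to zero as $r\to\infty$. Also, $\E N((Tt-r,Tt])\le\E G(Tt)/\bar\kappa(r)\lesssim n_T/\bar\kappa(r)$. Therefore,
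\begin{equation}
\E\sum_{T_i\le Tt}|q_i(Tt)-q_i^r|\lesssim\delta(r)A_T+n_T/\bar\kappa(r).\label{EQ_trunc}
\end{equation}

Write $\E[q_i^r|\mathcal F_{T_i}]=q_{T,r}(Z_{T_i})$. The coupling and dominated convergence give $\lim_r\lim_Tq_{T,r}=q$. The variable $q_i^r$ is $\mathcal F_{T_i+r}$-measurable. Thus, in the second moment of $\sum_{T_i\le Tt}(q_i^r-q_{T,r}(Z_{T_i}))$, only pairs with $|T_i-T_j|\le r$ contribute. This second moment is at most
\[
4r^2\,\E\int_0^{Tt}\Big(1+\frac{2f(s)}{\kappa(r)}\Big)\lambda(s)ds.
\]
For fixed $r$, this is $O(A_T)=o(A_T^2)$ by Lemma \ref{L_moments}. Combine this with (\ref{EQ_trunc}) and Point 1. Let $T\to\infty$, and then $r\to\infty$.\end{proof}

We now verify the assumptions of Lemma \ref{L_limit}. The martingales $M^v$ and $J^v$ are orthogonal. By Point 1 of Lemma \ref{L_lln},
\[
\langle M^v\rangle_{Tt}=\int_0^{Tt}v^2(Z)\lambda\,ds=\varpi(v^2)N(Tt)+o_P(A_T).
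\]
Apply Point 2 to each term of (\ref{EQ_bracket}). This gives $\langle J^v\rangle_{Tt}=\varpi(q)N(Tt)+o_P(A_T)$, where $q(x)=\E_x\langle Y_*\rangle_\infty=\E_xY_*(\infty)^2-v(x)^2$. Since $A_T/n_T^2\to\nu^2$, we obtain $\langle M_T\rangle=\nu^2\sigma^2\Lambda_T+o_P(1)$. By monotonicity and $C$-tightness, this holds uniformly. Hence, the first assumption holds along any subsequence on which $\Lambda_T$ converges.

Point 2 with $\psi=\kappa$ shows in the same way that $t\mapsto A_T^{-1}\int_0^{Tt}f^2$ is $C$-tight. Since
\begin{equation}
f(t)^2\lesssim\int_t^{t+1}f^2,\label{EQ_sup}
\end{equation}
we get $\sup_{t\le T}f(t)^2=o_P(A_T)=o_P(n_T^2)$. This is the second assumption.

Finally, $a\int(bv)(Z)f\,ds=\int v(Z)dN-M^v-\int c\,(bv)(Z)ds$. By Point 1, the third assumption holds with $\vartheta=\varpi(v)$. Thus every limit point of $\Lambda_T$ solves (\ref{EQ_hyper}).

It remains to quote uniqueness. Consider a continuous nondecreasing solution of $\Lambda=G_0+\phi*(c_1\Lambda+M_\infty)$, where $M_\infty$ is a continuous local martingale with bracket $c_2\Lambda$, $c_1\in\mathbb R$ and $c_2\ge0$. Abi Jaber (2021, Theorems 2.2 and 2.5) shows that its law is unique if $\phi$ is completely monotone and locally integrable, and $G_0$ is continuous and nondecreasing. This applies to (\ref{EQ_hyper}) and concludes the proof.

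\subsection{Proof of Theorem \ref{T_cross}}

\paragraph{Proof of Point 1.}

Let $V_T(t)=Tf(Tt)/A_T$, $Y_T(t)=Y(Tt)/n_T$ and $\rho_T(t)=T^{1-\alpha}\rho(Tt)$. By Lemma \ref{L_moments}, $\E\int_0^1V_T^2\lesssim1$. Since $\int_0^tf=N(t)-G(t)$, we have $\Lambda_T(t)=\int_0^tV_T+o_P(1)$.

We first show that $V_T$ is tight in $L_2[0,1]$. By (\ref{EQ_f}), $V_T$ differs from $\rho_T*dY_T$ by a term whose $L_2$ norm is $O_P(\varepsilon)$. Restrict $dY_T$ to $[0,1]$. The Fourier transform of $e^{-t}(\rho_T*dY_T)(t)$ is then
\[
\hat\rho_T(1+i\omega)\int_0^1e^{-(1+i\omega)t}dY_T(t).
\]
The first factor is $O(|1+i\omega|^{-\alpha})$ by (\ref{EQ_resolvent}). The second has bounded second moment by (\ref{EQ_idY}) and Lemma \ref{L_moments}. Hence, the Sobolev norm of order $\delta$ has bounded second moment for $0<\delta<\alpha-1/2$. Tightness follows from the compact embedding into $L_2[0,1]$.

Next, we compute $\langle J^v\rangle$. We have $1/a_*=\pi(bv)=1+\varepsilon\pi(\xi v)=1+O(\varepsilon^2)$. Integrating (\ref{EQ_pde}) over $t$ gives
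\[
Q\int_0^\infty\big(w(t,\cdot)-\bar\kappa(t)\big)dt=(1-a_*b)v=-\varepsilon\xi+O(\varepsilon^2).
\]
Let $\chi_0=\int_0^\infty P_u\xi\,du$, so that $Q\chi_0=-\xi$. Then $\psi_T:=\Delta_{xy}/\varepsilon$ satisfies $|\psi_T|\lesssim\kappa$ and $\int\psi_T\to\chi_0(y)-\chi_0(x)$. We claim that, in $L_2[0,1]$ and in probability,
\begin{equation}
\frac T{A_T}(\psi_T*dN)(T\cdot)-\big(\chi_0(y)-\chi_0(x)\big)V_T\to0.\label{EQ_local}
\end{equation}
Replacing $dN$ by $\lambda\,dt$ produces an error with expected squared norm $O(T/A_T)$. This tends to zero because $A_T\gtrsim T^{2\alpha}$. We can then replace $\lambda$ by $f$, because $ab\to1$ and $cT/A_T\to0$. Extend $V_T$ by zero to negative times. Up to a term $o_P(1)$, the remaining error is at most a constant times $\int\kappa(u)\|V_T(\cdot-u/T)-V_T\|_{L_2[0,1]}du$. This tends to zero in probability, by tightness of $V_T$.

Let $\gamma(x)=\sum_yQ(x,y)(\chi_0(y)-\chi_0(x))^2$. By (\ref{EQ_bracket}) and (\ref{EQ_local}),
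\[
n_T^{-2}\langle J^v\rangle_{Tt}=\varepsilon^2T^{2\alpha-1}\int_0^t\gamma(Z_{Ts})V_T(s)^2ds+o_P(1).
\]
By the ergodic theorem, the bounded functions $\gamma(Z_{T\cdot})$ converge almost surely to $\pi(\gamma)$ when tested against $L_1[0,1]$. This convergence is uniform on compact sets. Since $V_T^2$ is tight in $L_1[0,1]$, we may replace $\gamma(Z_{Ts})$ by
\[
\pi(\gamma)=-2\pi(\chi_0Q\chi_0)=2\int_0^\infty{\rm Cov}(\xi(Z_0),\xi(Z_u))du.
\]
Adding $\langle M^v\rangle=\int v^2(Z)\lambda\,ds$, we obtain, uniformly in $t$,
\[
\langle M_T\rangle_t=\int_0^t\big(\nu^2V_T+\varsigma^2V_T^2\big)ds+o_P(1).
\]

Take a subsequence along which $V_T$ converges in law in $L_2[0,1]$ to some $V$. Then $V\ge0$, and $\E\int_0^1V^2<\infty$ by Fatou's lemma. The first assumption of Lemma \ref{L_limit} holds with $\Lambda=\int V$ and $\Xi=\int(\nu^2V+\varsigma^2V^2)$. The second holds because, by (\ref{EQ_sup}) and tightness in $L_2[0,2]$,
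\[
\varepsilon^2n_T^{-2}\sup_{t\le T}f(t)^2\lesssim\sup_{t\le1}\int_t^{t+1/T}V_T^2=o_P(1).
\]
The third holds with $\vartheta=1$, since $a_*bv\to1$. On an extension of the probability space, $dM_\infty=\sqrt{\nu^2V+\varsigma^2V^2}\,dW$. As $\phi_\alpha$ is locally square integrable, the stochastic Fubini theorem allows us to differentiate the equation in Lemma \ref{L_limit}. This gives (\ref{EQ_cross}).

\paragraph{Proof of Point 2.}

If $\varsigma=0$, the result of Abi Jaber (2021) quoted above applies. If $\nu=0$, (\ref{EQ_cross}) is affine in $V$. Its right hand side is a contraction for the norm $(\E\int_0^1e^{-2Bt}V^2dt)^{1/2}$ when $B$ is large. Hence, $V$ is the limit of the Picard iterates. These are functionals of $W$, so the law of $V$ is unique.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abi Jaber, E. (2021) Weak existence and uniqueness for affine stochastic Volterra equations with $L^1$-kernels. \emph{Bernoulli} 27. Numbering as in arXiv:1912.07445.

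Alexander, K.S. (2008) The effect of disorder on polymer depinning transitions. \emph{Comm. Math. Phys.} 279.

Alexander, K.S. and N. Zygouras (2009) Quenched and annealed critical points in polymer pinning models. \emph{Comm. Math. Phys.} 291.

Berger, Q. and H. Lacoin (2018) Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift. \emph{J. Inst. Math. Jussieu} 17.

Caravenna, F., R. Sun and N. Zygouras (2016) The continuum disordered pinning model. \emph{Probab. Theory Related Fields} 164.

Derrida, B., G. Giacomin, H. Lacoin and F.L. Toninelli (2009) Fractional moment bounds and disorder relevance for pinning models. \emph{Comm. Math. Phys.} 287.

Gatheral, J., T. Jaisson and M. Rosenbaum (2018) Volatility is rough. \emph{Quant. Finance} 18.

Giacomin, G., H. Lacoin and F.L. Toninelli (2010) Marginal relevance of disorder for pinning models. \emph{Comm. Pure Appl. Math.} 63.

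Gnabeyeu, E., G. Pag\`es and M. Rosenbaum (2026) Fake stationary rough Heston volatility: microstructure-inspired foundations. arXiv:2602.11032.

Hardiman, S., N. Bercot and J.-P. Bouchaud (2013) Critical reflexivity in financial markets: a Hawkes process analysis. \emph{Eur. Phys. J. B} 86.

Hawkes, A.G. and D. Oakes (1974) A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11.

Horst, U., W. Xu and R. Zhang (2023) Convergence of heavy-tailed Hawkes processes and the microstructure of rough volatility. arXiv:2312.08784.

Jacod, J. and A.N. Shiryaev (2003) \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Jaisson, T. and M. Rosenbaum (2015) Limit theorems for nearly unstable Hawkes processes. \emph{Ann. Appl. Probab.} 25.

Jaisson, T. and M. Rosenbaum (2016) Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes. \emph{Ann. Appl. Probab.} 26.

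Jusselin, P. and M. Rosenbaum (2020) No-arbitrage implies power-law market impact and rough volatility. \emph{Math. Finance} 30.

Kesten, H., M.V. Kozlov and F. Spitzer (1975) A limit law for random walk in a random environment. \emph{Compositio Math.} 30.

Kurtz, T.G. (1978) Diffusion approximations for branching processes. In \emph{Branching Processes}. Dekker.

Lacoin, H. (2010) The martingale approach to disorder irrelevance for pinning models. \emph{Electron. Commun. Probab.} 15.

Mucciante, L. and A. Sancetta (2023) Estimation of an order book dependent Hawkes process for large datasets. arXiv:2307.09077.

Muhle-Karbe, J., Y. Ouazzani Chahdi, M. Rosenbaum and G. Szymanski (2026) A unified theory of order flow, market impact, and volatility. arXiv:2601.23172.

Nelson, D.B. (1990) ARCH models as diffusion approximations. \emph{J. Econometrics} 45.

Poisat, J. (2010) Two pinning models with Markov disorder. arXiv:1012.3313.

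Poisat, J. (2012) Random pinning model with finite range correlations: disorder relevant regime. \emph{Stochastic Process. Appl.} 122.

Sfendourakis, E. and I. Muni Toke (2021) LOB modeling using Hawkes processes with a state-dependent factor. arXiv:2107.12872.

Wang, Y., Y. Wu and L. Zhu (2026) Microstructural foundation for the rough Hawkes--Heston model. arXiv:2608.07709.

Wu, P., M. Rambaldi, J.-F. Muzy and E. Bacry (2019) Queue-reactive Hawkes models for the order flow. arXiv:1901.08938.

\endgroup
\end{document}
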